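# Pointwise analysis of low-rank kernel matrix approximations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel ridge regression can be computed from $p$ randomly chosen columns of the kernel matrix. When $p$ is proportional, up to logarithms, to the degrees of freedom $d$, the prediction error *averaged over the data points* is preserved on every problem instance. We ask what it takes to preserve the prediction at *each* point, and show that the required rank is quadratic. Up to logarithms, $p\geqslant d$ uniformly sampled columns can inflate the largest pointwise error by a factor $1+d^2/p$, and by no more. The lower bound holds for every estimator that sees only these columns and the outputs, even when no point has large leverage. Choosing the columns more carefully does not repair the usual estimator: for every kernel matrix, it needs a rank sufficient for approximation in Frobenius norm. Finally, we show that a linear rank can be recovered by correcting the approximation with random features of its residual.

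## 1 Introduction

Kernel methods are routinely run on a low-rank surrogate of the kernel matrix, built from $p$ of its $n$ columns (Williams and Seeger, 2001). For ridge regression, Bach (2013) gave a strong justification of this practice. Once $p$ exceeds the degrees of freedom $d$ by a logarithmic factor, the surrogate predicts essentially as well as the full matrix. The comparison holds instance by instance, with no assumption on the function being estimated.

That guarantee concerns an average over the $n$ points, whereas predictions are often used one at a time or on a small subpopulation. A good average is compatible with a few very poor predictions. There is some reason for optimism, since $d$ is defined as a *maximum* over the points and so already accounts for outliers. Does the same rank protect every point, and if not, which rank does?

It turns out that $d$ has to be replaced by $d^2$. A low-rank approximation discards many directions, each of which ridge regression has shrunk almost to zero. These directions are orthogonal, so their contributions to the average error add in squares. At a single point they can all have the same sign.

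The paper establishes the following results.

- In Section 4.2, we show that about $d^2/\delta^2$ uniformly sampled columns reproduce each prediction to within $\delta$ times the root mean squared error of the full method.
- In Section 4.3, we prove our main result: no estimator based on uniformly sampled columns improves on $d^2$ by more than logarithmic factors.
- In Section 4.4, we give a lower bound that holds for every kernel matrix and every way of choosing the columns. For eigenvalues decaying as $j^{-2\beta}$, the required rank is $d^{4\beta/(4\beta-1)}$.
- In Section 4.5, we describe an algorithm with rank linear in $d$, which uses random features in addition to columns.

## 2 Ridge regression with positive-definite kernels

### 2.1 Formulation

Let $K\in\mathbb R^{n\times n}$ be the kernel matrix of $n$ deterministic points, indexed by $V$. Its eigenvalues are $n\mu_1\geqslant\dots\geqslant n\mu_n\geqslant0$, and $R^2=\max_iK_{ii}$. We observe $y=z+\varepsilon$, where $z\in\mathbb R^n$ is arbitrary and $\varepsilon$ has mean zero and covariance $\sigma^2\mathrm{Id}$. For $\lambda>0$ and a positive semi-definite matrix $M$, the ridge prediction is
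$$\hat z_M=M(M+n\lambda\mathrm{Id})^{-1}y .$$

### 2.2 Related work

**Average error of column sampling.** El Alaoui and Mahoney (2015) and Musco and Musco (2017) used leverage scores to replace the maximum in the definition of $d$ by an average. Rudi et al. (2015) treated random designs. These results control a mean squared error.

**Pointwise guarantees.** Cortes et al. (2010) bound the change of each prediction through the operator norm of the approximation error, with a factor $1/\lambda^2$. Bounds for sparse Gaussian processes go through the trace of this error (Burt et al., 2020; Wild et al., 2021), which may require a rank of order $n$.

Other results obtain small ranks but compare with bounds that are uniform over a class of functions. Examples are the confidence intervals of Calandriello et al. (2019) and Vakili et al. (2022), the analysis of the Brownian kernel by Travis and Ray (2023), and the Sobolev-norm rates of Wang and Wang (2026). Modell (2024) studies entrywise errors of the matrix itself. We know of no earlier determination of the rank needed for a pointwise comparison on each instance.

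**Lower bounds.** Cesa-Bianchi et al. (2015) and Fernández et al. (2019) bound from below the number of kernel evaluations needed to approximate the objective or the coefficient vector. The latter bound is linear in the effective dimension. Our main construction hides a small eigenvalue by rotation invariance, in the spirit of the matrix–vector lower bounds of Braverman et al. (2020).

**Random features.** Random features (Rahimi and Recht, 2007) are usually found to be less efficient than columns (Yang et al., 2012). Our algorithm combines the two through the pathwise conditioning formula used by Wilson et al. (2020). Drawing a fresh batch at each iteration is borrowed from the golfing scheme of Gross (2011).

## 3 Low-rank approximations

For $I\subset V$ of cardinality $p$, column sampling replaces $K$ by
$$L=K(V,I)K(I,I)^\dagger K(I,V).\tag{1}$$
We consider two ways of going beyond the estimator $\hat z_L$ with $I$ uniform.

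**Other uses of the same columns.** An *estimator based on $p$ uniform columns* is any function, possibly randomized, of $I$, $K(V,I)$, the diagonal of $K$, $y$, $\lambda$ and $\sigma$. This includes re-tuning the regularization parameter, correcting the diagonal, debiasing, and averaging over subsets of $I$.

**Other choices of columns.** A *dominated approximation of rank $p$* is a random matrix $L$ with $0\preccurlyeq L\preccurlyeq K$ and rank at most $p$. It may depend arbitrarily on $K$, but is chosen without looking at $y$. This includes Eq. (1) with pivoting, leverage scores or determinantal sampling, as well as the truncated eigenvalue decomposition.

## 4 Fixed design analysis at every point

### 4.1 Pointwise prediction errors

For an estimator $\hat z$, let $r_i(\hat z)=\mathbb E(\hat z_i-z_i)^2$, where the expectation covers the noise and the randomness of the method. We write $r_{\rm ave}$ and $r_{\max}$ for the average and the maximum over $i$. Thus $r_{\max}$ is the largest prediction error over all reweightings of the points.

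**Degrees of freedom.** Following Bach (2013), we set
$$d(\gamma)=n\max_i\big[K(K+n\gamma\mathrm{Id})^{-1}\big]_{ii},\qquad d=d(\lambda),\qquad d_{\rm ave}=\operatorname{tr}K^2(K+n\lambda\mathrm{Id})^{-2}.$$
We have $d_{\rm ave}\leqslant d\leqslant R^2/\lambda$, and $d(\gamma)\leqslant d\lambda/\gamma$ for $\gamma\leqslant\lambda$. Moreover,
$$r_{\rm ave}(\hat z_K)=\mathrm{bias}(K)+\frac{\sigma^2d_{\rm ave}}n,\qquad \mathrm{bias}(K)=n\lambda^2\|(K+n\lambda\mathrm{Id})^{-1}z\|^2 .$$

**Deviation from the full method.** Let $\mathrm{dev}(\hat z)=\max_i\mathbb E(\hat z_i-\hat z_{K,i})^2$. By the triangle inequality, for every $i$,
$$\big|r_i(\hat z)^{1/2}-r_i(\hat z_K)^{1/2}\big|\leqslant\mathrm{dev}(\hat z)^{1/2}.\tag{2}$$
Upper bounds on the deviation therefore transfer to $r_{\max}$, and lower bounds on $r_{\max}$ transfer to the deviation.

### 4.2 Pointwise performance of column sampling

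**Theorem 1 (A quadratic rank is sufficient).** *Let $I$ be a uniform random subset of size $p$, and let $L$ be given by Eq. (1). For every $\gamma\in(0,\lambda/4]$,*
$$\mathrm{dev}(\hat z_L)\leqslant\Big[\frac{16\gamma^2d(\gamma)}{\lambda^2}+\frac{n^2R^4}{\lambda^2}e^{-p/(8d(\gamma)+2)}\Big]\Big(\mathrm{bias}(K)+\frac{\sigma^2}n\Big).\tag{3}$$
*In particular, assume $d_{\rm ave}\geqslant1$ and $0<\delta\leqslant\sqrt{8d}$. If*
$$p\geqslant\Big(\frac{256\,d^2}{\delta^2}+2\Big)\log\frac{2n^2R^4}{\delta^2\lambda^2},$$
*then $\mathrm{dev}(\hat z_L)\leqslant\delta^2r_{\rm ave}(\hat z_K)$ and $r_{\max}(\hat z_L)\leqslant(1+\delta)^2r_{\max}(\hat z_K)$.*

**Proof sketch.** The difference of the two predictions is a matrix applied to the residual of the full method. The average error depends on the operator norm of this matrix. Here we bound the norms of its rows. See Appendix A. ∎

**Comparison with bounds over a ball.** Suppose $z_i=f(x_i)$ with $f$ in the reproducing kernel Hilbert space. The standard pointwise bound for $\hat z_K$ is $d(\lambda\|f\|^2+\sigma^2/n)$. Since $\mathrm{bias}(K)\leqslant\lambda\|f\|^2/4$, Eq. (3) with $\gamma=\lambda/4$ recovers this order with a nearly linear rank. The standard bound already concedes a factor $d$ on the bias, which is why analyses over a ball do not detect the quadratic requirement.

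### 4.3 A lower bound for all estimators

The matrix $L$ always underestimates $K$, so one might hope to remove the resulting error by a correction. The next theorem shows that the sampled columns lack the information needed to do so.

**Theorem 2 (A quadratic rank is necessary).** *There are universal constants $c,D_0>0$ with the following property. Let $D\geqslant D_0$ and $p\in[D,D^2]$ be integers, and let $\lambda>0$. There exist $n\leqslant3D^8$ and $\sigma>0$ such that, for Gaussian noise and any estimator $\hat z$ based on $p$ uniform columns, one can find $K$, $z$ and a point $i$ for which:*

*(a) $K$ has constant diagonal, and $D/4\leqslant d_{\rm ave}\leqslant d\leqslant R^2/\lambda\leqslant75D$;*

*(b) with probability at least $1/3$,*
$$(\hat z_i-z_i)^2\geqslant\frac{c\,D^2}{p\log^7D}\;r_{\max}(\hat z_K).$$

**Proof sketch.** The data are split into $p$ cells, each carrying a linear kernel of logarithmic dimension defined by a random orthogonal matrix. These matrices share a common determinant, $+1$ or $-1$. In odd dimension, determinant $+1$ forces an eigenvalue equal to one, which slightly changes the fit in each cell. One additional point is weakly correlated with all cells, and its prediction accumulates these changes.

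A cell receives too few sampled columns to reveal its determinant, because a reflection flips the determinant and preserves what the columns show. The outputs carry a vanishing amount of further information. See Appendix B. ∎

**Sharpness.** On the class described in (a), Theorem 1 gives a ratio $r_{\max}(\hat z_L)/r_{\max}(\hat z_K)=O(d^2\log d/p)$ whenever $d\log d\lesssim p\leqslant D^2$. Plain column sampling is thus optimal up to logarithms over this whole range. At the rank $p\approx d\log d$ that preserves the average error, some point loses a factor nearly $d$.

**Absence of outliers.** By (a), the largest leverage score is within a constant factor of the average one. The proof also shows that the largest pointwise error of $\hat z_K$ is within a logarithmic factor of its average error.

### 4.4 Other choices of columns and decay of eigenvalues

**Theorem 3 (Lower bound for every kernel matrix).** *Let $K$ and $\lambda$ be arbitrary. Let $\hat z$ be either $\hat z_L$ for a dominated approximation of rank $p$, or $Ay$ for a deterministic matrix $A$ of rank at most $p$. There is a nonzero $z$ such that, for all its multiples and all $\sigma$,*
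$$\mathrm{dev}(\hat z)\geqslant\frac{\mathrm{bias}(K)}{4\lambda^2}\sum_{j>2p}\mu_j^2 .$$

**Proof sketch.** The mean deviation is a matrix applied to the bias vector. Its diagonal in the eigenbasis of $K$ bounds its Frobenius norm from below, so one of its rows is large. See Appendix C. ∎

Pointwise agreement therefore requires $K$ to be within $O(n\lambda)$ of a matrix of rank $2p$ in *Frobenius* norm. For the average error, the operator norm is enough. A poor choice of $\lambda$ is not the cause: we may scale $z$ so that bias and variance are equal, and $\lambda$ then minimizes the average error up to a factor of two.

Table 1 combines Theorems 1 and 3. For polynomial decay, Eq. (3) asks for $\gamma^{2-1/(2\beta)}\lesssim\lambda^2$ with $p\approx\gamma^{-1/(2\beta)}$, and Theorem 3 asks for $p^{1-4\beta}\lesssim\lambda^2$. These conditions coincide.

| $\mu_j$ | $d$ | rank for the average error | rank for $\mathrm{dev}\lesssim r_{\rm ave}$ | rank for $\operatorname{tr}(K-L)\lesssim n\lambda$ |
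|---|---|---|---|---|
| $e^{-\rho j}$ | $\log(1/\lambda)$ | $d$ | $d$ | $d$ |
| $j^{-2\beta}$, $\beta>1/2$ | $\lambda^{-1/(2\beta)}$ | $d$ | $d^{4\beta/(4\beta-1)}$ | $d^{2\beta/(2\beta-1)}$ |
| worst case | $d$ | $d$ | $d^2$ | $n$ |

*Table 1: Required ranks, up to logarithmic factors, for large $n$. The first two lines assume that $d(\gamma)$ is of the order of $\operatorname{tr}K(K+n\gamma\mathrm{Id})^{-1}$, as for periodic splines on a grid.*

Theorem 3 shows that the predictions differ. The next result shows that the largest error can increase as well, for translation-invariant kernels on the circle. We use the Rudin–Shapiro signs (Rudin, 1959): when $m$ is a power of two, there are $\omega_m,\dots,\omega_{2m-1}\in\{-1,1\}$ with $\sum_j\omega_j\geqslant0$ and $|\sum_j\omega_j\cos jt|\leqslant\sqrt{2m}$ for all $t$. Hou and Li (2026) also use oscillating spectra, to degrade the uniform bias of the exact method.

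**Proposition 4 (Translation-invariant kernels).** *Let $K_{ab}=\sum_{1\leqslant j<n/2}2\nu_j\cos\frac{2\pi j(a-b)}n$ with $\nu_j\geqslant0$. Let $m$ be a power of two with $3p\leqslant m\leqslant n/4$, and assume $\nu_j=\nu(2+\omega_j)$ for $m\leqslant j<2m$. For every dominated approximation $L$ of rank $p$, there is $z$ such that*
$$r_{\max}(\hat z_K)=1+\frac{\sigma^2d_{\rm ave}}n,\qquad r_{\max}(\hat z_L)\geqslant\Big(1+\frac{\nu\sqrt m}{3\lambda}\Big)^2 .$$

**Polynomial decay.** Take $\nu=m^{-2\beta}$ on every dyadic block. This kernel has the eigenvectors and the eigenvalue decay of a periodic spline kernel. Keeping $r_{\max}$ within a constant factor requires $p\gtrsim d^{4\beta/(4\beta-1)}$.

**Dependence on $\delta$.** Take $D\leqslant p$, $m<6p$, $\nu_j=\lambda$ for $j\leqslant D$, $\nu=\lambda D/m$, and all other coefficients zero. Then $D/2\leqslant d_{\rm ave}\leqslant d\leqslant7D$. For $\sigma=0$, a ratio $(1+\delta)^2$ requires $p\geqslant D^2/(54\delta^2)$. The factor $d^2/\delta^2$ in Theorem 1 is therefore optimal among dominated approximations.

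### 4.5 An algorithm with linear rank

By Theorem 3, a smoother of linear rank has to be random and cannot come from a dominated approximation. By Theorem 2, it needs information beyond uniform columns. Random features meet both requirements.

We assume that we can draw vectors $\psi\in\mathbb R^n$ such that, for some $\kappa\geqslant1$,
$$\mathbb E\psi\psi^\top=K,\qquad\mathbb E(v^\top\psi)^4\leqslant\kappa\,(v^\top Kv)^2\quad\text{for all }v.\tag{4}$$
Sample paths of the Gaussian process with covariance $K$ satisfy this with $\kappa=3$. Given integers $p$, $q$ and $T$, the algorithm is as follows.

1. Sample $p$ columns uniformly, form $L$, and set $\alpha_0=0$.
2. For $t=1,\dots,T$, draw $q$ new features and replace each by its interpolation residual $g=\psi-K(V,I)K(I,I)^\dagger\psi_I$. Let $\hat\Delta_t$ be the average of the $q$ matrices $gg^\top$, and set
$$\alpha_t=(L+n\lambda\mathrm{Id})^{-1}(y-\hat\Delta_t\alpha_{t-1}).$$
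3. Return $\hat z=L\alpha_T+\hat\Delta_T\alpha_{T-1}$.

The map $y\mapsto\hat z$ is linear, of rank at most $p+q$. With matrices applied in factored form, the cost is $O(np^2+n(p+q)T)$, in addition to the $qT$ draws.

**Theorem 5 (Linear rank with random features).** *Assume Eq. (4), $q\geqslant6\kappa d$ and $T\geqslant2+\log_4q$. With probability at least $1-ne^{-p/(32d+2)}$ over $I$, the following holds conditionally on $I$, for all $z$ and $\sigma$:*
$$\mathrm{dev}(\hat z)\leqslant\frac{96\,\kappa d}q\Big(\mathrm{bias}(K)+\frac{\sigma^2d}n\Big).$$

**Proof sketch.** Each $\hat\Delta_t$ is unbiased for $K-L$, so the mean of the iterates converges geometrically to the full solution. Their fluctuations are spread evenly enough to be small at each point. See Appendix D. ∎

**Separation between columns and features.** The last factor is at most $(d/d_{\rm ave})\,r_{\rm ave}(\hat z_K)$. On the class of Theorem 2, $O(d\log d)$ columns and $O(d\log d)$ Gaussian features thus achieve what requires nearly $d^2$ uniform columns.

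**Cost of the features.** Access to $\psi$ is a real assumption. Gaussian paths may be expensive to draw, and individual random Fourier features may satisfy Eq. (4) only with a large $\kappa$.

## 5 Conclusion

The degrees of freedom govern the cost of column sampling for both the average and the largest prediction error, but with exponents one and two. The quadratic cost applies to every use of uniformly sampled columns and to every dominated approximation. Random features of the residual remove it.

Several questions remain. Our lower bounds do not cover adaptive kernel evaluations *combined* with arbitrary post-processing. The logarithmic factors in Theorems 1 and 2 do not match. For the spline kernels themselves, we determine the rank for pointwise agreement, but a smaller rank may preserve $r_{\max}$. Finally, the analysis is restricted to fixed designs.

## Appendix A. Proof of Theorem 1

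**Normalization.** In all appendices we divide $K$ by $n\lambda$, which leaves the predictions unchanged, so that $n\lambda=1$. We write
$$G=(K+\mathrm{Id})^{-1},\qquad H=(L+\mathrm{Id})^{-1},\qquad\Delta=K-L,\qquad b=Gz .$$
Then $b=z-\mathbb E\hat z_K$ and $\|b\|^2=n\,\mathrm{bias}(K)$.

We use the concentration lemma of Bach (2013, Appendix B.1) in the following form. If the rows of $\Psi\in\mathbb R^{n\times n}$ have squared norm at most $\rho$, and $\frac1n\Psi^\top\Psi\preccurlyeq\mathrm{Id}$, then
$$\mathbb P\Big(\lambda_{\max}\big[\tfrac1n\Psi^\top\Psi-\tfrac1p\Psi_I^\top\Psi_I\big]>\tfrac12\Big)\leqslant n\,e^{-p/(8\rho+2)} .$$

**Lemma 6.** *Let $\eta=\gamma/\lambda\leqslant1/4$. With probability at least $1-ne^{-p/(8d(\gamma)+2)}$,*
$$\|\Delta\|\leqslant2\eta,\qquad\operatorname{tr}\Delta\leqslant2\eta\,d(\gamma),\qquad\max_i(H\Delta H)_{ii}\leqslant8\eta\,d(\gamma)/n .$$

**Proof.** Write $K=\Phi\Phi^\top$, and apply the concentration lemma to $\Psi=\Phi(\frac1n\Phi^\top\Phi+\gamma\mathrm{Id})^{-1/2}$ with $\rho=d(\gamma)$. With the stated probability,
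$$\tfrac1p\Phi_I^\top\Phi_I+\gamma\mathrm{Id}\succcurlyeq\tfrac12\big(\tfrac1n\Phi^\top\Phi+\gamma\mathrm{Id}\big).$$
We have $\Delta=\Phi P\Phi^\top$, where $P$ is the orthogonal projection onto the null space of $\Phi_I$. Since $P\preccurlyeq\gamma(\frac1p\Phi_I^\top\Phi_I+\gamma\mathrm{Id})^{-1}$, we get
$$\Delta\preccurlyeq2\eta S_\eta,\qquad S_\eta=K(K+\eta\mathrm{Id})^{-1}.$$
This gives the first two claims.

The identity $H=G+G\Delta H$ yields
$$\Delta^{1/2}H=(\mathrm{Id}-\Delta^{1/2}G\Delta^{1/2})^{-1}\Delta^{1/2}G,$$
and the inverse has norm at most $2$. Hence $H\Delta H\preccurlyeq4G\Delta G\preccurlyeq8\eta\,GS_\eta G\preccurlyeq8\eta S_\eta$, because $G\preccurlyeq\mathrm{Id}$ commutes with $S_\eta$. ∎

**Proof of the theorem.** We have $\hat z_K-\hat z_L=(H-G)y=H\Delta(b+G\varepsilon)$, and therefore
$$\mathbb E_\varepsilon(\hat z_{K,i}-\hat z_{L,i})^2\leqslant\|\Delta He_i\|^2\,(\|b\|^2+\sigma^2).$$
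On the event of Lemma 6, $\|\Delta He_i\|^2\leqslant\|\Delta\|(H\Delta H)_{ii}\leqslant16\eta^2d(\gamma)/n$. Outside it, $\|\Delta He_i\|\leqslant\|K\|\leqslant R^2/\lambda$. Averaging over $I$ gives Eq. (3).

For the second statement, take $\eta=\delta^2/(32d)$, so that $d(\gamma)\leqslant32d^2/\delta^2$. Each term in the bracket of Eq. (3) is then at most $\delta^2/2$. Since $d_{\rm ave}\geqslant1$, we have $\mathrm{bias}(K)+\sigma^2/n\leqslant r_{\rm ave}(\hat z_K)\leqslant r_{\max}(\hat z_K)$, and Eq. (2) concludes. ∎

## Appendix B. Proof of Theorem 2

### B.1 Two properties of random orthogonal matrices

Let $O$ follow the Haar measure on the orthogonal group in dimension $\ell$. We write $\mathbb P_\pm$ for its law conditioned on $\det O=\pm1$.

**Lemma 7 (The determinant is hidden).** *If $\Gamma\in\mathbb R^{\ell\times t}$ is fixed and $2t<\ell$, then $(O\Gamma,O^\top\Gamma)$ has the same law under $\mathbb P_+$ and $\mathbb P_-$.*

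**Proof.** Under the Haar measure, condition on $O^\top\Gamma=\Gamma'$. Then $O$ is uniform on a coset of the group of orthogonal matrices $U$ with $U\Gamma'=\Gamma'$. Its conditional law is thus invariant under $O\mapsto OU$ for any such $U$.

Since $2t<\ell$, some unit vector is orthogonal to all columns of $\Gamma$ and $\Gamma'$. Let $U$ be the reflection along this vector. Then $OU\Gamma=O\Gamma$ and $\det(OU)=-\det O$. Hence $\det O$ is a fair sign independent of $(O\Gamma,O^\top\Gamma)$. ∎

**Lemma 8 (The determinant affects the inverse).** *Let $\ell$ be odd, $\tau=(8\ell)^{-2}$ and $W=(2+\tau)\mathrm{Id}-O-O^\top$. Then $\tau\mathrm{Id}\preccurlyeq W\preccurlyeq5\,\mathrm{Id}$, and*
$$\mathbb E_+\big[\tau(W^{-1})_{11}\big]\geqslant\frac1\ell,\qquad\mathbb E_-\big[\tau(W^{-1})_{11}\big]\leqslant\frac1{4\ell}.$$

**Proof.** An eigenvalue $e^{\mathrm i\phi}$ of $O$ gives the eigenvalue $2+\tau-2\cos\phi$ of $W$. Both laws are invariant under conjugation, so $\mathbb E_\pm(W^{-1})_{11}=\frac1\ell\mathbb E_\pm\operatorname{tr}W^{-1}$. If $\det O=1$, then $1$ is an eigenvalue of $O$, and $\tau\operatorname{tr}W^{-1}\geqslant1$.

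If $\det O=-1$, the spectrum consists of $-1$ and $(\ell-1)/2$ conjugate pairs. The angles of these pairs have intensity
$$\frac2\pi\sum_{j=0}^{(\ell-3)/2}\cos^2\frac{(2j+1)\phi}2\leqslant\frac\ell\pi$$
with respect to the Lebesgue measure on $[0,\pi]$ (Meckes, 2019, Chapter 3). Since $\int_0^\pi\frac{d\phi}{2+\tau-2\cos\phi}=\frac\pi{\sqrt{4\tau+\tau^2}}$, we obtain $\tau\,\mathbb E_-\operatorname{tr}W^{-1}\leqslant\tau/4+\ell\sqrt\tau\leqslant1/4$. ∎

### B.2 Construction

Below, $o(1)$ refers to $D\to\infty$, uniformly in $p\in[D,D^2]$. Let $\ell$ be the smallest odd integer above $20\log D$, and set
$$\tau=\frac1{64\ell^2},\quad\eta=\frac D{p\ell}\leqslant\frac1\ell,\quad N=D^6,\quad n=2pN+1,\quad\sigma^2=\frac{pN}D,\quad\varrho=\frac{25D}{pN}.$$
There are $p$ cells of $N$ points, one distinguished point indexed by $0$, and $pN$ auxiliary points.

**Cells.** Fix a sign. For each cell $s$, draw $O_s$ independently from $\mathbb P_\pm$, and let $W_s$ be as in Lemma 8. Define in $\mathbb R^\ell$
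$$w_s=\tau W_s^{-1}e_1,\qquad h_s=\sqrt{\tau/p}\;W_s^{-1}e_1,\qquad\theta_s=\eta W_s(\mathrm{Id}+\eta W_s)^{-1}w_s .$$
Let $w,h,\theta\in\mathbb R^{p\ell}$ be the concatenations of these vectors, and let $\Lambda$ be block diagonal with blocks $\eta W_s$. We have
$$\|w_s-\theta_s\|\leqslant\|w_s\|\leqslant1,\qquad\|h\|\leqslant8\ell,\qquad\Lambda^{-1}\theta=w-\theta .$$

Each point $j$ of cell $s$ receives an independent standard Gaussian vector $g_j\in\mathbb R^\ell$, which we also view as an element of the $s$-th block of $\mathbb R^{p\ell}$. We put $g_0=h$. On the cells and the point $0$, define
$$K^0_{jk}=\frac1N\,g_j^\top\Lambda g_k,\qquad z_j=g_j^\top w\quad(j\neq0),\qquad z_0=h^\top\theta .$$

**Auxiliary points and diagonal.** The auxiliary points form $D$ groups of equal size and have $z_j=0$. The matrix $K^0$ equals $D/(pN)$ within each group, and vanishes between a group and all other points. Finally, $K$ is obtained from $K^0$ by replacing each diagonal entry with $\max\{K^0_{jj},\varrho\}$. Thus $K\succcurlyeq K^0\succcurlyeq0$.

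**Good instances.** Let $X=\frac1p\sum_s\tau(W_s^{-1})_{11}$, and let $\Sigma=\frac1N\sum_jg_jg_j^\top$, where the sum runs over the points of the cells. We call an instance *good* if
$$\max_{j\neq0}\|g_j\|^2\leqslant5\ell,\qquad\|\Sigma-\mathrm{Id}\|\leqslant p^{-1/2},\qquad|X-\mathbb EX|\leqslant\frac1{8\ell}.$$
Under either sign, each condition fails with probability $o(1)$:

- the first because $\mathbb P(\chi^2_\ell\geqslant5\ell)\leqslant e^{-\ell}\leqslant D^{-20}$, by the Chernoff bound;
- the second by Markov's inequality, since $\mathbb E\|\Sigma-\mathrm{Id}\|_F^2=p\ell(\ell+1)/N$;
- the third by Chebyshev's inequality, since $X$ averages $p$ independent variables in $[0,1]$.

For a good instance, $K^0_{jj}\leqslant25\eta\ell/N=\varrho$ in the cells, and $K^0_{00}=\eta X/N\leqslant\varrho$. So $K$ has constant diagonal $\varrho$, and $R^2/\lambda=n\varrho\leqslant75D$. The auxiliary groups give $D$ eigenvalues at least $1$, hence $d_{\rm ave}\geqslant D/4$. This proves (a).

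### B.3 The full method is accurate at every point

Consider a good instance. The variance of $\hat z_{K,j}$ is at most $\sigma^2K_{jj}=25$.

For the bias, we first use $K^0$ in place of $K$. The vector $b^0=(K^0+\mathrm{Id})^{-1}z$ vanishes on the auxiliary points. Elsewhere $b^0_j=z_j-g_j^\top\hat\theta$, where $\hat\theta$ solves the normal equations
$$\big(\Lambda^{-1}+\Sigma+\tfrac1Nhh^\top\big)\hat\theta=\Sigma w+\tfrac1Nhh^\top\theta .$$
Using $\Lambda^{-1}\theta=w-\theta$, we get
$$\hat\theta-\theta=\big(\Lambda^{-1}+\Sigma+\tfrac1Nhh^\top\big)^{-1}(\Sigma-\mathrm{Id})(w-\theta).$$
Hence $\|\hat\theta-\theta\|\leqslant5\eta\cdot p^{-1/2}\cdot p^{1/2}\leqslant5/\ell$. It follows that $|b^0_0|\leqslant40$, and that $|b^0_j|\leqslant\sqrt{5\ell}\,(1+5/\ell)$ in the cells.

Next, $b-b^0=-G(K-K^0)b^0$ has Euclidean norm at most $\varrho\sqrt n\,\|b^0\|_\infty=o(1)\|b^0\|_\infty$. Therefore, for a universal constant $C$,
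$$r_{\max}(\hat z_K)\leqslant C\ell .\tag{5}$$
For comparison, $r_{\rm ave}(\hat z_K)\geqslant\sigma^2d_{\rm ave}/n\geqslant1/12$.

### B.4 The value $z_0$ determines the sign

Let $a=\eta\sqrt{\tau p}=D/(8\ell^2\sqrt p)$. By definition,
$$z_0=\frac ap\sum_s\tau\big[W_s^{-1}(\mathrm{Id}+\eta W_s)^{-1}\big]_{11}\in\Big[\frac{aX}{1+5\eta},\,aX\Big].$$
For large $D$ we have $5\eta\leqslant1/6$. By Lemma 8, good instances satisfy
$$z_0\geqslant\frac{6a}{8\ell}\ \text{ under the sign }+,\qquad z_0\leqslant\frac{3a}{8\ell}\ \text{ under the sign }-.\tag{6}$$

### B.5 The observations do not determine the sign

We show that the two laws of $(I,K^0(V,I),y)$ are at total variation distance $o(1)$.

A given cell contains at least $t$ sampled points with probability at most $\binom pt(2p)^{-t}\leqslant2^{-t}$. Hence, with probability $1-o(1)$, we have $0\notin I$ and every cell contains fewer than $\ell/2$ sampled points. Fix such a set $I$. The auxiliary points do not depend on the sign, so we ignore them.

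Let $\Gamma_s$ be the matrix whose columns are the sampled vectors $g_k$ of cell $s$, and let
$$\mathcal F=(\Gamma_s,W_s\Gamma_s)_{s\leqslant p}.$$
By Lemma 7, $\mathcal F$ has the same law under both signs.

**Kernel entries.** The entries $K^0(I,I)$ are functions of $\mathcal F$. So are the entries $K^0_{0k}=\frac\eta N\sqrt{\tau/p}\;e_1^\top g_k$ for $k\in I$.

For an unsampled point $j$ of cell $s$, the row $K^0(j,I)$ is determined by $u_j=\Gamma_s^\top W_sg_j$. Given all the $W_s$ and $\Gamma_s$, the pairs $(u_j,z_j)$ are independent centered Gaussian vectors with
$$\operatorname{cov}(u_j)=(W_s\Gamma_s)^\top W_s\Gamma_s,\qquad\operatorname{cov}(u_j,z_j)=\tau\,\Gamma_s^\top e_1,\qquad\operatorname{var}(z_j)\leqslant1 .$$
The first two quantities are functions of $\mathcal F$.

**Outputs.** Conditioning further on the $u_j$, we have $y_j\sim\mathcal N(m_j,\sigma^2+v_j)$, where $m_j$ is a function of $(\mathcal F,u_j)$ and $v_j\in[0,1]$.

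Consider a reference model in which these outputs have law $\mathcal N(m_j,\sigma^2)$, and the outputs on $I\cup\{0\}$ have law $\mathcal N(0,\sigma^2)$. In this model, the observations are generated from $\mathcal F$ by a rule that does not involve the sign. They therefore have the same law under both signs.

For either sign, the chain rule bounds the Kullback–Leibler divergence from the true model to the reference model by
$$\frac{pN}{4\sigma^4}+\frac1{2\sigma^2}\,\mathbb E\sum_{k\in I\cup\{0\}}z_k^2\;\leqslant\;\frac{D^2}{4pN}+\frac{p+a^2}{2\sigma^2}=o(1).$$
Here we used $x-\log(1+x)\leqslant x^2/2$ and $a^2\leqslant p$. Pinsker's inequality and the triangle inequality prove the claim.

### B.6 End of the proof

On good instances the diagonal of $K$ is the known constant $\varrho$. The estimator then coincides with a fixed randomized function of $(I,K^0(V,I),y)$. By Section B.5,
$$\mathbb P_+\Big(\text{good},\ \hat z_0\leqslant\frac{9a}{16\ell}\Big)+\mathbb P_-\Big(\text{good},\ \hat z_0>\frac{9a}{16\ell}\Big)\geqslant1-o(1).$$
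By Eq. (6), both events imply
$$|\hat z_0-z_0|\geqslant\frac{3a}{16\ell}=\frac{3D}{128\,\ell^3\sqrt p}.$$
For large $D$, there is thus a good instance on which this inequality holds with probability at least $1/3$. Together with Eq. (5), this proves (b). ∎

## Appendix C. Proofs of Theorem 3 and Proposition 4

Write $\hat z=Ay$ and $S=KG$, and let $M=(S-\mathbb EA)(K+\mathrm{Id})$. Then
$$\mathbb E(\hat z_K-\hat z)=Mb,$$
and $b$ can be any vector, by choosing $z=(K+\mathrm{Id})b$.

For a dominated approximation, $A=\mathrm{Id}-H$ has rank at most $p$ and satisfies $0\preccurlyeq A\preccurlyeq S$. Hence $A=S^{1/2}QS^{1/2}$ with $0\preccurlyeq Q\preccurlyeq\mathrm{Id}$ and $\operatorname{tr}Q\leqslant p$. Let $(u_j)$ be an orthonormal eigenbasis of $K$, and let $\vartheta_j=\mathbb E\,u_j^\top Qu_j$. We obtain
$$u_j^\top Mu_j=\frac{\mu_j}\lambda(1-\vartheta_j),\qquad\vartheta_j\in[0,1],\qquad\sum_j\vartheta_j\leqslant p.\tag{7}$$

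**Proof of Theorem 3.** At most $2p$ of the $\vartheta_j$ exceed $1/2$, so
$$\|M\|_F^2\geqslant\frac1{4\lambda^2}\sum_{j>2p}\mu_j^2 .$$
For deterministic $A$, we have $M=K-A(K+\mathrm{Id})$, and the same bound follows from the Eckart–Young theorem.

Some row of $M$, say the $i$-th, has squared norm at least $\|M\|_F^2/n$. Take $b$ parallel to this row, or arbitrary if $M=0$. By Jensen's inequality,
$$\mathrm{dev}(\hat z)\geqslant(Mb)_i^2\geqslant\|M\|_F^2\,\mathrm{bias}(K).\qquad∎$$

**Proof of Proposition 4.** We have $K=\sum_jn\nu_jP_j$, where the matrices $(P_j)_{ab}=\frac2n\cos\frac{2\pi j(a-b)}n$ are mutually orthogonal projections of rank two. By Eq. (7), $\operatorname{tr}M\geqslant0$ and $\operatorname{tr}MP_j=\frac{\nu_j}\lambda(2-\vartheta'_j)$, with $\vartheta'_j\geqslant0$ and $\sum_j\vartheta'_j\leqslant p$.

The matrix
$$B_0=\frac n{2\sqrt{2m}}\sum_{j=m}^{2m-1}\omega_jP_j$$
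has entries in $[-1,1]$ and constant diagonal. Add a non-negative multiple of the identity to obtain a matrix $B$ with unit diagonal. Then
$$\frac1n\operatorname{tr}MB\geqslant\frac\nu{2\lambda\sqrt{2m}}\sum_{j=m}^{2m-1}(2\omega_j+1)(2-\vartheta'_j)\geqslant\frac{\nu(2m-3p)}{2\lambda\sqrt{2m}}\geqslant\frac{\nu\sqrt m}{3\lambda}.$$
Choose $i$ with $(MB)_{ii}\geqslant\nu\sqrt m/(3\lambda)$, and take $b=Be_i$, so that $b_i=\|b\|_\infty=1$.

Since $K$ is circulant, $\hat z_K$ has the same variance at all points, which gives the value of $r_{\max}(\hat z_K)$. Finally,
$$z_i-\mathbb E\hat z_{L,i}=b_i+(Mb)_i\geqslant1+\frac{\nu\sqrt m}{3\lambda}.\qquad∎$$

## Appendix D. Proof of Theorem 5

Apply Lemma 6 with $\eta=1/4$, for which $d(\gamma)\leqslant4d$. With the stated probability,
$$\|\Delta\|\leqslant\tfrac12,\qquad\operatorname{tr}\Delta\leqslant2d,\qquad\max_i(H\Delta H)_{ii}\leqslant8d/n .$$
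Fix such a set $I$. The residual $g$ is a linear image of $\psi$ with $\mathbb Egg^\top=\Delta$, so it satisfies Eq. (4) with $\Delta$ in place of $K$.

**Recursion for the error.** Let $\alpha_*=Gy$, which satisfies $\alpha_*=H(y-\Delta\alpha_*)$, and let $\xi_t=\alpha_t-\alpha_*$. Since $\hat z=y-\alpha_T$, we have $\hat z_K-\hat z=\xi_T$. Moreover,
$$\xi_t=-H\Delta\xi_{t-1}-H(\hat\Delta_t-\Delta)\alpha_{t-1}.$$
Given $y$ and the earlier batches, the second term is centered. By Eq. (4) and the Cauchy–Schwarz inequality, its conditional covariance is at most $\frac\kappa q(\alpha_{t-1}^\top\Delta\alpha_{t-1})H\Delta H$.

Define
$$N_t=\Delta^{1/2}\,\mathbb E[\xi_t\xi_t^\top]\,\Delta^{1/2},\qquad a_t=\mathbb E\,\alpha_t^\top\Delta\alpha_t,\qquad a_*=\mathbb E\,\alpha_*^\top\Delta\alpha_* .$$
We get
$$\mathbb E[\xi_t\xi_t^\top]\preccurlyeq H\Delta^{1/2}\Big(N_{t-1}+\frac{\kappa a_{t-1}}q\mathrm{Id}\Big)\Delta^{1/2}H.\tag{8}$$
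With $J=\Delta^{1/2}H\Delta^{1/2}$, this implies $N_t\preccurlyeq JN_{t-1}J+\frac{\kappa a_{t-1}}qJ^2$. Since $J\preccurlyeq\Delta$, we have $\|J\|\leqslant1/2$ and $\operatorname{tr}J^2\leqslant d$.

**Bounding the trace.** We have $\operatorname{tr}N_0=a_*$ and $a_t\leqslant2a_*+2\operatorname{tr}N_t$. If $\operatorname{tr}N_{t-1}\leqslant a_*$, then
$$\operatorname{tr}N_t\leqslant\Big(\frac14+\frac{4\kappa d}q\Big)a_*\leqslant a_* .$$
By induction, $a_t\leqslant4a_*$ for all $t$.

**Bounding the operator norm.** It follows that $\|N_t\|\leqslant\frac14\|N_{t-1}\|+\frac\kappa qa_*$, and thus $\|N_{T-1}\|\leqslant\big(4^{1-T}+\frac{4\kappa}{3q}\big)a_*$. Since $4^{1-T}\leqslant1/(4q)$, Eq. (8) gives
$$\mathbb E[\xi_T\xi_T^\top]\preccurlyeq\frac{6\kappa a_*}q\,H\Delta H .$$
Finally,
$$a_*=b^\top\Delta b+\sigma^2\operatorname{tr}G\Delta G\leqslant2n\Big(\mathrm{bias}(K)+\frac{\sigma^2d}n\Big).$$
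Taking diagonal entries proves the theorem. ∎
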